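# Online k-Means with One Spare Center

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $k$-means, a learner announces its centers before each point arrives and pays the squared distance from the point to the nearest one. Existing guarantees against the best $k$ centers in hindsight grow as $\sqrt T$ over $T$ rounds. We show that this growth disappears when the learner may use one more center than the benchmark. For arbitrary sequences in the unit ball of $\mathbb R^d$, we construct a method that uses $k+s$ centers, $0<s\le k$, and has regret $O\{(k^2/s)\log^4(2k^2p/s)\}$, where $p=\min(d,T)$. The regret is therefore bounded in $T$ in every finite dimension, and it is polylogarithmic in $T$ in a Hilbert space. We also show that every method has regret $\Omega\{(k^2/s)\log p\}$ when $k\ge2$ and $p$ is large. Once $p$ exceeds a constant multiple of $k$, the minimax regret is $\min(\sqrt{kT},k^2/s)$ up to logarithmic factors.

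*Keywords:* Chaining; Fast rate; Minimax regret; Online clustering; Resource augmentation

## 1 Introduction

Clustering is often applied to data that arrive one point at a time. A quantizer for a stream, for example, must fix its codebook before it sees the next vector, and the stream may have no stable distribution. Dasgupta (2008) posed the problem of finding a good online algorithm for the $k$-means objective in this setting. The natural benchmark is the best set of $k$ centers for the whole sequence, and the learner's excess loss over this benchmark is its regret.

The number of centers acts as a budget. Two very different ways of spending it can have almost the same loss, and a learner with exactly $k$ centers must commit to one of them in every round. Chance fluctuations decide which one wins in hindsight, and this forces regret of order $\sqrt T$. However, the budget is seldom rigid, and one additional center costs little in storage or search. It is therefore natural to ask how much slack is needed to escape the square-root rate without assumptions on the data.

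Several works give guarantees for arbitrary sequences. Li et al. (2018) and Cohen-Addad et al. (2021) obtain regret $\widetilde O(\sqrt T)$ by exponential weighting, with polynomial dependence on the dimension. Bicriteria methods open more than $k$ centers but guarantee only a multiple of the optimal loss (Liberty et al., 2016; Bhattacharjee et al., 2023). To our knowledge, no regret bound below $\sqrt T$ was known for $k\ge2$ with $O(k)$ centers.

We propose a method that draws $k$ centers from a tree of candidate codebooks and spends $s$ spare centers on a second, related codebook. Only the nearest center is charged, so a spare center never hurts, and it helps precisely when the two codebooks disagree. This saving pays for the learner's uncertainty about which candidate is best.

Our theory makes three points. First, a single spare center makes the regret bounded in $T$, with a bound that is polylogarithmic in the dimension. Second, the factor $k^2/s$ is optimal, and at least one logarithm of $\min(d,T)$ is necessary. Third, the transition from the slow rate to the fast one occurs at $s\approx\sqrt{k^3/T}$. On a long sequence, a spare center in a vanishing fraction of the rounds already improves the rate.

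### 1.1 Related work

**Rates for independent data.** With $n$ independent observations and exactly $k$ centers, the minimax excess risk decays as $n^{-1/2}$ (Bartlett et al., 1998). Cohen-Addad et al. (2025) prove the dimension-free upper bound $\sqrt{k\log k/n}$, and the preprint *Optimal Rates for Learning $k$-Means* (2027) determines the rate in every dimension. Rates close to $1/n$ hold under regularity or margin conditions on the distribution (Antos et al., 2005; Levrard, 2015). We assume neither independence nor a margin.

**Fast rates from a relaxed constraint.** In prediction with finitely many experts, the regret becomes bounded if the learner may abstain at a discount (Neu and Zhivotovskiy, 2020), average two experts under an exp-concave loss (Saad and Blanchard, 2023), or keep the better of two probed experts (Bhaskara et al., 2023). We borrow from the last two works the use of two independent draws to cancel a variance term. Applied to a grid of codebooks, that idea leaves a factor $d\log T$, which our construction avoids.

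**Chaining and sparse approximation.** Aggregation along a tree of covers, with one learning rate for each scale, appears in Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017), and nested soft minima appear in Martin et al. (2022). Our candidates are indexed by short lists of corrections, as in Ben-David et al. (2009), and the corrections are Frank–Wolfe steps (see Clarkson, 2010). The new ingredient is a spare center placed by extrapolation. It lets a Euclidean error $r$ be charged as $r^2$ rather than $r$, although the loss is not convex in the codebook.

## 2 Problem formulation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis, and write $[k]=\{1,\ldots,k\}$. For a nonempty finite set or tuple $Q$ of centers, let
$$\ell(Q,x)=\min_{c\in Q}\|x-c\|^2 .$$
A codebook is a $k$-tuple $W=(w_1,\ldots,w_k)$. The letter $C$ denotes universal constants that may change between occurrences.

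In round $t\in[T]$, the learner announces a possibly random set $Q_t$ and then observes $x_t\in\mathbb B$. The learner has *slack* $s\in[0,k]$ if $\mathbb E|Q_t|\le k+s$ for every round and every sequence. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\ell(Q_t,x_t)-\min_{W\in\mathbb B^k}\sum_{t=1}^T\ell(W,x_t).$$
Restricting $W$ to $\mathbb B^k$ loses nothing, because projection onto $\mathbb B$ does not increase the distance to any $x_t$. Let $V_T(k,s,d)$ be the infimum, over learners with slack $s$, of the supremum of $\mathrm{Reg}_T$ over sequences. Throughout, $p=\min(d,T)$.

**Remark 1.** The slack need not be an integer. Our method never announces more than $k+\lceil s\rceil$ centers, so for integer $s$ it meets the budget surely. The lower bound requires only the constraint in expectation.

## 3 Method

We first build a finite tree whose nodes carry time-varying codebooks. We then describe how to sample from the tree and where to place the spare centers. In this section $s>0$.

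### 3.1 A tree of candidate codebooks

Set $J=2\lceil\log_2(2p)\rceil$, $\epsilon_j=2^{-j}$ and $\rho=\sqrt{\epsilon_J}/4$, so that $1/(4p)<\sqrt{\epsilon_J}\le1/(2p)$. Each depth $j$ has a radius $\delta_j$ and a loss scale $a_j$, given by
$$(\delta_j,a_j)=\begin{cases}(2\sqrt{\epsilon_j},\ 49\epsilon_j),&0\le j\le J,\\ (2^{-(j-J-1)}\sqrt{\epsilon_J},\ 4\delta_j),&j>J.\end{cases}$$
The leaves are at depth $H$, the smallest integer exceeding $J$ with $\delta_H\le1/T$. If $d\ge T$, then $H=J+1$.

After round $t$, we record $x_t$ as a *landmark* if its distance to every earlier landmark exceeds $\rho$. Write $z_1,z_2,\ldots$ for the landmarks in order of arrival.

A *script* is a list of instructions $(n,b,\theta)$ in nondecreasing order of $n$, where $1\le b\le n\le T$ and $\theta\in\{2^{-1},\ldots,2^{-J-4}\}$. It moves a point $w$ that starts at the origin. As soon as $z_n$ is recorded, the instructions with first entry $n$ are executed in order, and each replaces $w$ by $(1-\theta)w+\theta z_b$.

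Each node $v$ has a codebook $W_t^v$ determined by $x_1,\ldots,x_{t-1}$. The root has all its centers at the origin. The other nodes are of two kinds.

**Depths $1\le j\le J+1$.** The parent has one child for each $k$-tuple of scripts of length at most $256\cdot2^j$. The child's $i$th center is the point produced by its $i$th script, projected onto the ball of radius $\delta_{j-1}$ around the parent's $i$th center. The prior on the children draws $n\in[T]$ with probability proportional to $n^{-2}$. It then draws uniformly among the children whose scripts mention only the first $n$ landmarks.

**Depths $J+1<j\le H$.** Let $\mathcal N\subset\mathbb B$ be a $1/2$-net of $\mathbb B$ with $0\in\mathcal N$ and $|\mathcal N|\le5^d$. The parent has one child for each $(\nu_1,\ldots,\nu_k)\in\mathcal N^k$, and the prior is uniform. The child's $i$th center equals the parent's $i$th center $w_i$ until the $i$th script of its ancestor at depth $J+1$ has been fully executed. From then on, it is the projection of $w_i+\delta_{j-1}\nu_i$ onto $\mathbb B$.

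All these centers lie in $\mathbb B$. The sum $\sum_{i\ge j}\delta_i$ is at most $7\sqrt{\epsilon_j}$ for $j\le J$ and at most $2\delta_j$ for $j>J$. Hence, for every node $v$ at depth $j$ and every leaf $u$ below it,
$$\max_{i\in[k]}\|w_{t,i}^u-w_{t,i}^v\|^2\le a_j. \tag{1}$$

### 3.2 Aggregation and the spare centers

Let $L=\log_2(2k^2p/s)$ and $\lambda=c_0s/(kL^2)$. Put $\lambda_j=\lambda$ for $j\le J$ and $\lambda_j=2^{-(j-J)/2}\lambda$ for $j>J$, and let $M_j=\log_2(2/\lambda_j)$. We have $J\le4L$ and $\log_2(2/\lambda)\le3L+\log_2(1/c_0)$. A sufficiently small universal constant $c_0>0$ therefore gives
$$\sum_{j<H}\lambda_jM_j\le\frac{s}{72k}. \tag{2}$$
Let $\omega_j$, $0\le j<H$, be probabilities proportional to $\lambda_jM_j$. The learning rate at depth $j$ is $\eta_j=\lambda_j/a_j$. We also use the function
$$f(y)=y-\beta y^2,\qquad \beta=\frac{s}{36kd^{3/2}},$$
which is increasing and $1$-Lipschitz on $[0,4]$.

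Every internal node $v$ keeps a distribution $q_t(\cdot\mid v)$ on its children, initialized at the prior. Round $t$ has four steps.

**Step 1: Draw a codebook.** Descend from the root according to $q_t$. Let $U$ be the leaf reached, and let $V_j$ be its ancestor at depth $j$.

**Step 2: Draw a partner.** Draw a depth $j$ with probability $\omega_j$. Form a codebook $W'$ by one of the following rules, each chosen with probability $1/3$.

- *Resampling.* Descend again from $V_j$, independently, to a leaf $U_j'$, and take $W'=W_t^{U_j'}$.
- *Extrapolation.* Draw $\kappa$ uniformly from the powers of two in $[1,1/\lambda_j]$, and take $W'=W_t^U+\kappa(W_t^{V_j}-W_t^U)$.
- *Shift.* Draw $l$ uniformly from $[d]$ and $\tau$ uniformly from $[-4,4]$, and add $\tau\mathbf e_l$ to every center of $W_t^U$.

**Step 3: Announce the centers.** Independently draw $S\subseteq[k]$, of size $\lfloor s\rfloor$ or $\lceil s\rceil$, with $\mathbb P(i\in S)=s/k$ for every $i$. The set $Q_t$ consists of the centers of $W_t^U$ and the projections onto $\mathbb B$ of $w_i'$, $i\in S$.

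**Step 4: Update the weights.** After observing $x_t$, let $f_t(v)=f\{\ell(W_t^v,x_t)\}$. A leaf $u$ with ancestors $v_0,\ldots,v_{H-1}$ receives the score
$$m_t(u)=\max\Bigl[f_t(u),\ \max_{j<H}\{f_t(v_j)-a_j\}\Bigr]. \tag{3}$$
For a node $v$ at depth $j=H-1,\ldots,0$, with $u$ ranging over its children, set
$$m_t(v)=-\frac1{\eta_j}\log\sum_uq_t(u\mid v)e^{-\eta_jm_t(u)},\qquad q_{t+1}(u\mid v)\propto q_t(u\mid v)e^{-\eta_jm_t(u)}. \tag{4}$$

## 4 Theoretical analysis

All proofs are in the Supplementary Material.

### 4.1 Guarantees for the method

The analysis rests on two facts. The first is that the spare centers cover the whole cost of randomizing over the tree.

**Proposition 1 (One-round inequality).** *For every sequence and every round,* $\mathbb E\,\ell(Q_t,x_t)\le m_t(\mathrm{root})$.

Exponential weighting normally incurs a gap between its expected loss and the soft minimum in (4), and the accumulated gaps produce the square-root rate. Proposition 1 removes this gap. Resampling pays for loss differences below $a_j$, and extrapolation pays for the larger ones.

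The second fact is that every benchmark is well represented by some path in the tree.

**Proposition 2 (Approximation by a path).** *Consider any sequence, with $N$ landmarks in total, and any $W^*\in\mathbb B^k$. There are a path $v_0,\ldots,v_H$ from the root to a leaf and numbers $\xi_t\ge0$ with $\sum_t\xi_t\le64kJ(J+1)$ such that*
$$\ell(W_t^{v_j},x_t)\le\ell(W^*,x_t)+a_j+\xi_t\qquad(t\in[T],\ 0\le j\le H), \tag{5}$$
$$\log\frac1{q_1(v_{j+1}\mid v_j)}\le\begin{cases}Ck2^j\log(2NJ),&0\le j\le J,\\ kd\log5,&J<j<H.\end{cases} \tag{6}$$

At the depths $j\le J$, the description length in (6) is proportional to $1/a_j$ and the learning rate is also proportional to $1/a_j$. Each of these depths therefore contributes the same amount to the regret bound.

**Theorem 1 (Regret with spare centers).** *For all $k,d,T\ge1$, all $0<s\le k$ and every sequence in $\mathbb B$, the method of Section 3 satisfies*
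$$\mathrm{Reg}_T\le C\,\frac{k^2}{s}\log^4\!\Bigl\{\frac{2k^2\min(d,T)}{s}\Bigr\}.$$

With $k+1$ centers, the regret is at most $Ck^2\log^4(2kd)$, however long the sequence is. The bound holds pathwise for the conditional expected losses, so it also applies when $x_t$ depends on the learner's earlier announcements.

**Remark 2.** In an infinite-dimensional Hilbert space, take $p=T$ and $\beta=0$, and let the shift rule return $W_t^U$. The same proof gives Theorem 1 with $T$ in place of $\min(d,T)$. This covers online kernel $k$-means with a bounded kernel.

### 4.2 Lower bound and minimax rate

We now show that the factor $k^2/s$ cannot be improved, and that the regret cannot be bounded uniformly in both $d$ and $T$.

**Theorem 2 (Lower bound).** *There are universal constants $c_1,g_0>0$ with the following property. Let $k\ge2$ and $0<s\le k$. If an integer $g\ge g_0$ satisfies $kg\le d$ and $(k^3/s^2)\,g\log g\le T$, then*
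$$V_T(k,s,d)\ge c_1\frac{k^2}{s}\log g .$$

The proof makes many codebooks exactly tied in expectation and lets fluctuations select a winner. Ties of this kind underlie the square-root lower bounds of Bartlett et al. (1998) for quantizers and of Xu et al. (2026) for prediction under an average query budget. Here the winner's advantage must also exceed what the spare centers earn.

**Corollary 1 (Minimax regret).** *There are universal constants $c_2,C>0$ such that the following hold for $k\ge2$.*

*(i) If $0\le s\le k$ and $p\ge Ck$, then, with $k^2/0=\infty$,*
$$c_2\min\Bigl(\sqrt{kT},\frac{k^2}s\Bigr)\le V_T(k,s,d)\le C\min\Bigl(\sqrt{kT},\frac{k^2}s\Bigr)\log^4T .$$

*(ii) If $0<s\le k$ and $p\ge Ck^6/s^4$, then*
$$c_2\frac{k^2}{s}\log p\le V_T(k,s,d)\le C\frac{k^2}{s}\log^4p .$$

Up to logarithms, slack below $\sqrt{k^3/T}$ has no value in the worst case. Above this level the regret is inversely proportional to the slack, and with $2k$ centers it is nearly linear in $k$.

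### 4.3 Independent observations

For a distribution $P$ on $\mathbb B$, let $R(Q)=\mathbb E_P\,\ell(Q,X)$.

**Corollary 2 (Excess risk).** *Run the method on $n$ independent observations from $P$, and let $\widehat Q$ be the set announced in a uniformly random round. Then*
$$\mathbb E R(\widehat Q)-\min_{W\in\mathbb B^k}R(W)\le C\frac{k^2}{sn}\log^4\!\Bigl\{\frac{2k^2\min(d,n)}s\Bigr\}.$$

In a fixed dimension this is $O(1/n)$ uniformly over $P$, with no logarithm of $n$.

## 5 Discussion

The square-root regret of online $k$-means is the cost of matching the benchmark's number of centers exactly. With one more center, neither adversarial ordering nor high dimension forces polynomial growth in $T$.

Several questions are left unresolved. First, Corollary 1(ii) has a gap between $\log p$ and $\log^4p$, and we have not determined the correct power. Second, our method is not computationally efficient, because it maintains a very large tree. With exactly $k$ centers, Cohen-Addad et al. (2021) show that an efficient no-regret algorithm would yield an efficient offline algorithm. Third, the extrapolation step uses the quadratic form of the loss, so a dimension-free bound for $k$-median would need a different argument.

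# Supplementary Material

## A Proof of Proposition 1

Fix a round and drop the index $t$. Write $\ell_v=\ell(W^v,x)$ and $f_v=f(\ell_v)$. For $j<H$, define the random variables
$$h_j=(\ell_U-\ell_{V_j})_+,\qquad A_j=(\ell_U-\ell_{U_j'})_+,\qquad B_j=h_j\min(h_j/a_j,\,1/\lambda_j).$$
We prove the two inequalities
$$\mathbb E\,\ell(Q,x)\ \le\ \mathbb Ef_U-3\sum_{j<H}\lambda_j\,\mathbb E(2A_j+B_j)\ \le\ m(\mathrm{root}). \tag{A.1}$$

### A.1 The saving from the spare centers

The center of $W'$ nearest to $x$ is selected with probability $s/k$, and projecting it onto $\mathbb B$ does not move it away from $x$. Therefore
$$\mathbb E\,\ell(Q,x)\le\mathbb E\ell_U-\frac sk\,\mathbb EG,\qquad G=\{\ell_U-\ell(W',x)\}_+ .$$
We bound $G$ under each rule of Step 2.

**Resampling.** Here $G=A_j$.

**Extrapolation.** Suppose that $h_j>0$. Let $\bar w_i$ be the center of $W^{V_j}$ nearest to $x$, and let $w_i$ be the center of $W^U$ with the same index. For $w_i'=w_i+\kappa(\bar w_i-w_i)$,
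$$\|x-w_i'\|^2=(1-\kappa)\|x-w_i\|^2+\kappa\|x-\bar w_i\|^2+\kappa(\kappa-1)\|\bar w_i-w_i\|^2 .$$
Since $\kappa\ge1$ and $\|x-w_i\|^2\ge\ell_U$, (1) gives
$$G\ge\kappa h_j-\kappa(\kappa-1)a_j .$$
Take $\kappa$ to be the largest power of two not exceeding $\max[1,\min\{h_j/(2a_j),1/\lambda_j\}]$. Then $(\kappa-1)a_j\le h_j/2$, so $G\ge\kappa h_j/2\ge B_j/8$. This value of $\kappa$ is drawn with probability at least $1/M_j$. The mean of $G$ over $\kappa$ is thus at least $B_j/(8M_j)$, which also holds trivially when $h_j=0$.

**Shift.** Let $y$ be $x$ minus its nearest center in $W^U$, so that $\|y\|^2=\ell_U\le4$. Then $G\ge(2\tau y_l-\tau^2)_+$, whose mean over $\tau$ is $|y_l|^3/6$. By Jensen's inequality, the mean over $l$ is at least
$$\tfrac16(\ell_U/d)^{3/2}\ge\ell_U^2/(12d^{3/2}).$$

By (2), $\omega_j\ge72(k/s)\lambda_jM_j$, and $M_j\ge1$. Averaging the three rules gives
$$\frac sk\,\mathbb EG\ge\sum_{j<H}\lambda_j\,\mathbb E(24A_j+3B_j)+\beta\,\mathbb E\ell_U^2 .$$
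This proves the first inequality in (A.1).

### A.2 The cost of randomization

Let $\mathbb E_v$ denote expectation given that the descent passes through $v$, and put $\bar f_v=\mathbb E_vf_U$. Set $\Gamma_v=0$ at the leaves. For $v$ at depth $j<H$, with $u$ its random child, set
$$\Gamma_v=(1+\lambda_j)\,\mathbb E_v\Gamma_u+\lambda_j\,\mathbb E_v(2A_j+B_j).$$
We show by induction from the leaves that
$$m(v)\ge\bar f_v-\Gamma_v. \tag{A.2}$$
At the root this gives the second inequality in (A.1), because $\prod_j(1+\lambda_j)\le3$ by (2).

At a leaf, (A.2) follows from (3). Now let $v$ have depth $j<H$. By (3), every leaf below $v$ has score at least $f_v-a_j$, and by (4) so does every child $u$ of $v$. Together with the induction hypothesis, this gives
$$m(u)\ge y_u:=\max(f_v-a_j,\ \bar f_u-\Gamma_u).$$
Let $y^\circ$ be the point of $[f_v-a_j,f_v]$ nearest to $\bar f_v$, and let $\phi(z)=e^{-z}-1+z$. The inequality $\log z\le z-1$ applied to (4) yields
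$$m(v)\ge\mathbb E_vy_u-\mathbb E_vD_u\ge\bar f_v-\mathbb E_v\Gamma_u-\mathbb E_vD_u,\qquad D_u=\frac{\phi\{\eta_j(y_u-y^\circ)\}}{\eta_j}. \tag{A.3}$$
We have $D_u=0$ if $y_u=y^\circ$, and two cases remain.

*Case $y_u<y^\circ$.* Then $y^\circ>f_v-a_j$, so $y^\circ\le\bar f_v$. Hence $y^\circ-y_u$ is at most $a_j$ and at most $|\bar f_u-\bar f_v|+\Gamma_u$. Since $\eta_ja_j=\lambda_j\le1$ and $\phi(-z)\le z^2$ on $[0,1]$,
$$D_u\le\lambda_j\bigl(|\bar f_u-\bar f_v|+\Gamma_u\bigr).$$

*Case $y_u>y^\circ$.* Then $y_u=\bar f_u-\Gamma_u\le\bar f_u$, so $y_u-y^\circ\le\alpha+\zeta$, where
$$\alpha=\min(\bar f_u,f_v)-y^\circ\in[0,a_j],\qquad\zeta=(\bar f_u-f_v)_+ .$$
If $\alpha>0$, then $y^\circ<f_v$ and so $y^\circ\ge\bar f_v$. Thus $\alpha\le|\bar f_u-\bar f_v|$. Also $\zeta\le\mathbb E_uh_j$, because $f$ is increasing and $1$-Lipschitz. On $[0,\infty)$, the function $\phi$ is increasing, convex and at most $\min(z^2/2,z)$. Jensen's inequality gives
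$$D_u\le\frac{\phi(2\eta_j\alpha)+\mathbb E_u\phi(2\eta_jh_j)}{2\eta_j}\le\eta_j\alpha^2+\mathbb E_u\min(\eta_jh_j^2,h_j)\le\lambda_j|\bar f_u-\bar f_v|+\lambda_j\mathbb E_uB_j .$$

Finally, $U$ and $U_j'$ are independent and identically distributed under $\mathbb E_v$, so
$$\mathbb E_v|\bar f_u-\bar f_v|\le\mathbb E_v|f_U-f_{U_j'}|\le2\,\mathbb E_vA_j .$$
The two cases therefore give $\mathbb E_vD_u\le\lambda_j\mathbb E_v(\Gamma_u+2A_j+B_j)$. Substituting this in (A.3) proves (A.2). ∎

## B Proof of Proposition 2

### B.1 Tracking one center

Fix a target $c\in\mathbb B$ and a level $j\in[J]$. The *level-$j$ tracker* starts at $w=0$. Write $r=\|c-w\|$, and call a landmark $z$ *violating* if
$$\gamma:=\langle z-w,\,c-w\rangle>\tfrac14\max(r^2,\epsilon_j).$$
Whenever a landmark is recorded, the tracker repeats the following update until no recorded landmark is violating. It takes the most recent violating landmark $z$ and the power of two $\theta\in(\gamma/8,\gamma/4]$, and it replaces $w$ by $w+\theta(z-w)$. Let $w_t$ be its position at the start of round $t$.

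**Lemma B.1.** *The distance $r$ never increases, and the updates form a script of length at most $256\cdot2^j$. There are numbers $\chi_t\ge0$ with $\sum_t\chi_t\le64(1+j)$ such that*
$$\|x_t-w_t\|^2-\|x_t-c\|^2\le(\epsilon_j-\|c-w_t\|^2)_++\chi_t\qquad(t\in[T]). \tag{B.1}$$

*Proof.* Initially $w\in\mathbb B$ and $r\le1$. While these hold, a violating landmark has $\epsilon_j/4<\gamma\le2$, so $\theta\in\{2^{-1},\ldots,2^{-j-4}\}$. The update keeps $w$ in $\mathbb B$ and lowers $r^2$ by
$$\Delta=2\theta\gamma-\theta^2\|z-w\|^2\ge\theta\gamma\ge\gamma^2/8 .$$
Both conditions therefore persist. The definition of a violation now gives
$$1\le\frac{128\Delta}{\max(r^2,\epsilon_j)^2},\qquad\gamma\le\frac{32\Delta}{\max(r^2,\epsilon_j)} .$$
The intervals $(r^2-\Delta,r^2]$ of successive updates are disjoint subsets of $[0,1]$. Summing over the updates,
$$\#\{\text{updates}\}\le\int_0^1\frac{128\,dy}{\max(y,\epsilon_j)^2}\le\frac{256}{\epsilon_j},\qquad\sum\gamma\le\int_0^1\frac{32\,dy}{\max(y,\epsilon_j)}\le32(1+j).$$

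The left side of (B.1) equals $2\langle x_t-w_t,c-w_t\rangle-r^2$, with $r=\|c-w_t\|$. If $x_t$ becomes a landmark and is violating at $w_t$, it triggers the next update. We then take $\chi_t=2\gamma$ for that update.

Otherwise, $x_t$ is within $\rho$ of a landmark that is not violating at $w_t$, and we take $\chi_t=0$. Since $2\rho r=r\sqrt{\epsilon_J}/2\le\max(r^2,\epsilon_j)/2$, the left side of (B.1) is at most
$$\tfrac12\max(r^2,\epsilon_j)+2\rho r-r^2\le(\epsilon_j-r^2)_+ .$$
∎

### B.2 Construction of the path

We choose the labels separately for each center $c$ of $W^*$.

**Depths $1,\ldots,J$.** At depth $j$, use the script of the level-$j$ tracker. For $j\ge2$, the trackers at levels $j-1$ and $j$ make identical updates while $r^2>\epsilon_{j-1}$. Afterwards both stay within $\sqrt{\epsilon_{j-1}}$ of $c$. Their distance is thus always at most $\delta_{j-1}$. At depth $1$, the distance to the root's center is at most $1\le\delta_0$. The projections in Section 3.1 consequently leave all these points unchanged.

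**Depths $J+1,\ldots,H$.** If the level-$J$ tracker never reaches $r^2\le\epsilon_J$, repeat its script at depth $J+1$ and use $\nu=0$ at all later depths.

Otherwise, cut its script at the first moment when $r^2\le\epsilon_J$, and use the shortened script, which may be empty, at depth $J+1$. Once this script has been fully executed, its point is within $\delta_{J+1}=\sqrt{\epsilon_J}$ of $c$. It is also within $\delta_J$ of its parent's center, so the projection is again inactive. At each later depth $j$, choose $\nu\in\mathcal N$ so that the resulting fixed center is within $\delta_{j-1}/2=\delta_j$ of $c$.

In either case, a center at depth $j>J$ is in one of two states in every round.

1. It equals the level-$J$ tracker, and $r^2>\epsilon_J$. By (B.1), its squared distance to $x_t$ exceeds that of $c$ by at most $\chi_t$.
2. It lies within $\delta_j$ of $c$. Since all points are in $\mathbb B$, the excess is at most $4\delta_j=a_j$.

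**The two bounds.** Let $\xi_t$ be the sum of the numbers $\chi_t$ over the $k$ centers and the $J$ levels. Then $\sum_t\xi_t\le64kJ(J+1)$. Apply (B.1), or the two states above, to the center of $W^*$ nearest to $x_t$. This gives (5) for $j\ge1$. At the root, (5) holds because $\|x_t\|^2\le a_0$.

The chosen scripts mention only the first $N$ landmarks. Hence, for $j\le J$,
$$\log\frac1{q_1(v_{j+1}\mid v_j)}\le\log(2N^2)+256\cdot2^{j+1}k\log\{1+N^2(J+4)\}.$$
At the remaining depths, the prior is uniform on at most $5^{dk}$ children. This proves (6). ∎

## C Proof of Theorem 1

Let $W^*$ be optimal in hindsight, put $\ell_t^*=\ell(W^*,x_t)$, and take the path of Proposition 2. The recursion (4) telescopes over $t$, so that
$$\sum_tm_t(v_j)=-\frac1{\eta_j}\log\sum_uq_1(u\mid v_j)e^{-\eta_j\sum_tm_t(u)}\le\sum_tm_t(v_{j+1})+\frac{a_j}{\lambda_j}\log\frac1{q_1(v_{j+1}\mid v_j)} .$$
We sum the last term over $j$ using (6). The depths $j\le J$ contribute at most $C(kJ/\lambda)\log(2NJ)$. The depths $J<j<H$ are present only if $p=d$. In that case $d\sqrt{\epsilon_J}\le1/2$, and they contribute at most
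$$\frac{Ckd\sqrt{\epsilon_J}}{\lambda}\sum_{i\ge1}2^{-i/2}\le\frac{Ck}{\lambda}.$$

Because $f$ is increasing and $1$-Lipschitz, (3) and (5) give $m_t(v_H)\le f(\ell_t^*)+a_H+\xi_t$, where $a_H\le4/T$. Combining these bounds with Proposition 1 yields
$$\mathrm{Reg}_T\le K\log(2NJ)-\beta\sum_t(\ell_t^*)^2,\qquad K=Ck^2L^3/s. \tag{C.1}$$

If $p=T$, then $N\le p$, and (C.1) is at most $CKL$.

Suppose instead that $p=d$. The landmarks are more than $\rho$ apart, so each center of $W^*$ is within $\rho/2$ of at most one of them. At least $N-k$ rounds therefore have $\ell_t^*\ge\rho^2/4$. With $\beta'=\beta\rho^4/16$, it follows that
$$\beta\sum_t(\ell_t^*)^2\ge\beta'(N-k).$$
The inequality $\log z\le z$ gives $K\log N\le\beta'N+K\log(K/\beta')$. Substituting both bounds in (C.1),
$$\mathrm{Reg}_T\le K\log(2JK/\beta')+\beta'k .$$
Since $\rho>1/(16d)$, the logarithm is at most $CL$. Also $\beta'k\le K$. In both cases $\mathrm{Reg}_T\le Ck^2L^4/s$. ∎

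## D Proof of Theorem 2

We use two classical inequalities.

- Slud (1977): if $Y$ is binomial with parameters $n$ and $\pi\le1/4$, and $r$ is an integer with $n\pi\le r\le n$, then $\mathbb P(Y\ge r)\ge1-\Phi\{(r-n\pi)/\sqrt{n\pi(1-\pi)}\}$. Here $\Phi$ is the standard normal distribution function.
- Mallows (1968): multinomial counts satisfy $\mathbb P(Y_i\le r_i\text{ for all }i)\le\prod_i\mathbb P(Y_i\le r_i)$.

Set
$$D=(k-1)g,\qquad n=\lfloor2^{-11}D(k/s)^2\log g\rfloor,\qquad\mu=n/D,\qquad\Delta=16\mu s/k .$$
The hypotheses give $D\le d$ and $n\le T$. For $g_0$ large enough,
$$2^{-12}(k/s)^2\log g\le\mu\le2^{-11}(k/s)^2\log g,\qquad\Delta\ge\max(1,\sqrt\mu).$$

Draw $x_1,\ldots,x_n$ independently and uniformly from $\{\mathbf e_1,\ldots,\mathbf e_D\}$. Divide these basis vectors into $k-1$ fixed groups of size $g$, and select the most frequent vector in each group. In the remaining $T-n$ rounds, repeat one selected vector.

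**The learner's loss.** For any $i\ge1$ distinct basis vectors, the sum of their squared distances to a common center is at least $i-1$. Summing over the Voronoi cells of a set $Q$ gives $\sum_{l\le D}\ell(Q,\mathbf e_l)\ge D-|Q|$. For $t\le n$, the point $x_t$ is independent of $Q_t$. The learner's expected total loss is therefore at least $\mu(D-k-s)$.

**The benchmark's loss.** Place $k-1$ centers at the selected vectors and one at the mean of the other $D-k+1$ basis vectors. Write the total count of the selected vectors in the first $n$ rounds as $\mu(k-1)+Z$. The total loss of this codebook is
$$\{\mu(D-k+1)-Z\}\Bigl(1-\frac1{D-k+1}\Bigr)=\mu(D-k)-Z\Bigl(1-\frac1{D-k+1}\Bigr).$$
Since $\mathbb EZ\ge0$ and $D-k+1\ge2$, the regret averaged over the random sequence is at least $\mathbb EZ/2-\mu s$.

**The size of the fluctuations.** Let $r=\lceil\mu+\Delta\rceil$. Then $r\le\mu+2\Delta\le33\mu\le n$, and
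$$\frac{r-\mu}{\sqrt{\mu(1-1/D)}}\le\frac{2\Delta}{\sqrt{\mu/2}}\le\sqrt{\log g}.$$
By Slud's inequality, each count reaches $r$ with probability at least $1-\Phi(\sqrt{\log g})\ge g^{-3/4}$, for $g_0$ large enough. By Mallows's inequality, the largest count $Y^*$ in a group is below $r$ with probability $\pi_0\le\exp(-g^{1/4})$.

On that exceptional event, $Y^*$ is still at least the first count in the group, which has mean $\mu$ and variance at most $\mu$. The Cauchy–Schwarz inequality gives
$$\mathbb E(Y^*-\mu)\ge(1-\pi_0)\Delta-\sqrt{\mu\pi_0}\ge\Delta/2 .$$
Thus $\mathbb EZ\ge(k-1)\Delta/2\ge4\mu s$. Some sequence consequently has regret at least $\mu s\ge2^{-12}(k^2/s)\log g$. ∎

## E Proofs of the corollaries

**Corollary 1(i).** The value $V_T$ is nonincreasing in the slack. For the lower bound, apply Theorem 2 with $g=\lceil g_0\rceil$ and slack $\max\{s,(k^3g\log g/T)^{1/2}\}$. Its hypotheses hold when $p\ge Ck$.

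For the upper bound, let $s_0=\sqrt{k^3/T}\le k$, so that $k^2/s_0=\sqrt{kT}\le T$. If $s\ge s_0$, Theorem 1 applies directly. If $s<s_0$, run the method with slack $s_0$, and keep a uniformly random $k$ of the $k+|S|$ centers. The center nearest to $x_t$ is discarded with probability at most $s_0/k$, and every loss is at most $4$. This learner has slack zero, and its regret exceeds the bound of Theorem 1 at slack $s_0$ by at most $4s_0T/k=4\sqrt{kT}$. ∎

**Corollary 1(ii).** The hypothesis gives $k\le k^2/s\le k^3/s^2\le\sqrt p$. The upper bound follows from Theorem 1, and the lower bound follows from Theorem 2 with $g=\lfloor p^{1/3}\rfloor$. ∎

**Corollary 2.** Since $X_t$ is independent of $Q_t$, we have $n\,\mathbb ER(\widehat Q)=\sum_t\mathbb E\,\ell(Q_t,X_t)$. Moreover, $\mathbb E\min_W\sum_t\ell(W,X_t)\le n\min_WR(W)$. Theorem 1 with $T=n$ completes the proof. ∎
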